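# The Iteration Complexity of Basis Function Learning in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman operator basis function (BOBF) method of Fathi and Lee (2026) solves a discounted Markov decision process (MDP) through a sequence of approximate linear programs, each of which adds the Bellman backup of the previous solution to the basis. Every iteration gains at least as much as a step of value iteration would, so one expects the method to be at least as fast. We show that it can be exponentially slower, at every discount factor. On deterministic MDPs with two actions, its error after the first step can follow any strictly decreasing curve. With uniform state-relevance weights and $N$ states, its worst-case iteration count for a fixed accuracy is $\Theta(N)$. We also determine its exact worst-case contraction factor, which is the same for every limited-memory variant that keeps at least two basis functions. Our main theorem shows that reweighting does not help. There are MDPs on which accuracy $\epsilon$ takes $\epsilon^{-\Omega(1)}$ iterations for every adaptive choice of positive weights, provided that the solver returns basic solutions. Value iteration needs $O(\log(1/\epsilon))$.

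## 1. Introduction

Approximate linear programming (ALP) fits the value function of a Markov decision process (MDP) within the span of a few basis functions (BFs) (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). The user supplies two inputs: the BFs, and the state-relevance weights that form the objective.

Fathi and Lee (2026) recently proposed to learn the first input. Their Bellman operator basis function (BOBF) method appends the Bellman backup of the current solution to the basis and solves the program again. Its shrunken version (SBOBF) keeps only the latest $n_{\max}$ BFs. They prove that each iteration improves the objective by at least the weighted Bellman residual, which is the gain of one step of value iteration. They deduce convergence, without a rate, and report fast convergence in experiments. This raises a basic question: is BF learning always at least as fast as value iteration?

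Earlier work suggests that it should be. For policy evaluation, BFs generated from Bellman residuals span a Krylov space that contains the iterates of value iteration (Parr et al. 2007, 2008, Petrik 2007), and the convergence can be superlinear (Xia and Wainwright 2022). For control, Shlakhter et al. (2010) rescale each backup by a one-variable linear program and show that the result dominates value iteration. In the present terminology, their method is SBOBF with $n_{\max}=1$. Greedy construction of ALP bases goes back at least to Patrascu et al. (2002).

The known lower bounds do not settle the question. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) give geometrically decaying lower bounds for methods that combine past backups linearly. Value iteration belongs to this class, so such bounds cannot show that a method is slower than it. The closest precedent for our results is the theorem of Greenbaum et al. (1996) that GMRES can follow any nonincreasing convergence curve. There the matrix is free to vary, whereas here the Bellman operator is a contraction with a fixed modulus. We also borrow from Nemirovski and Yudin (1983) the idea of an instance that reveals one new coordinate per iteration.

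A separate line of work adapts the second input. Pakiman et al. (2025) guide each program by the previous solution, and Li et al. (2026) update the weights from the dual solution. One might therefore hope to cure any slow run of BOBF by better weights.

We answer the question in the negative, in two regimes. For fixed weights, we prove a geometric rate governed by a concentrability coefficient and show that it is sharp. The same construction gives arbitrary convergence curves and a tight $\Theta(N)$ iteration bound. For adaptive weights, we construct a single MDP that defeats every sequence of positive weights when the solver returns basic solutions. To our knowledge, these are the first rate and the first lower bounds specific to BOBF.

Section 2 fixes the notation. Section 3 treats fixed weights, Section 4 treats adaptive weights, and Section 5 concludes. Appendix A contains the proofs.

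## 2. MDP Formulation

We consider an MDP with a finite state set $\mathcal S$ of size $N$, finite action sets, costs $c(s,a)\ge0$, transition probabilities $p(s'|s,a)$, and a fixed discount factor $\gamma\in(0,1)$. Action sets may depend on the state, since duplicating actions makes them equal. The Bellman operator is
$$(\mathcal TV)(s):=\min_a\Big\{c(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')\Big\},$$
and its fixed point is $V^*$. We write $P_\pi$ for the transition matrix of a policy $\pi$. Inequalities between vectors are component-wise. The MDP is *normalized* if $\|V^*\|_\infty\le1$.

### 2.1. Linear Program Framework

A *weight vector* $\nu$ is a probability vector on $\mathcal S$ with positive entries, and $\|v\|_{1,\nu}:=\sum_s\nu(s)|v(s)|$. For a list $\Phi$ of BFs, the approximate linear program is
$$\text{ALP}(\Phi):\qquad \max\ \nu^\top V\quad\text{s.t.}\quad V\in\operatorname{span}\Phi,\quad V\le\mathcal TV.$$
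We call a vector $V$ *feasible* if $V\le\mathcal TV$. The following facts are standard consequences of the monotonicity of $\mathcal T$.

**Lemma 1 (Feasible vectors).** *If $V$ is feasible, then $\mathcal TV$ is feasible and $V\le\mathcal TV\le V^*$. In particular, $\|V^*-V\|_{1,\nu}=\nu^\top(V^*-V)$.*

BOBF starts from $\Phi_0=[\mathbf 1]$. At iteration $k$, it takes an optimal solution $V_k$ of $\text{ALP}(\Phi_k)$ and sets $\Phi_{k+1}=[\Phi_k,\mathcal TV_k]$. SBOBF($n_{\max}$) then discards all but the last $n_{\max}$ columns. The first iterate $V_0$ is the constant $\min_{s,a}c(s,a)/(1-\gamma)$. On a normalized MDP, value iteration from this point satisfies $\|V^*-\mathcal T^kV_0\|_\infty\le\gamma^k$.

We omit the stopping rule of Fathi and Lee (2026). It cannot be met while $\|V^*-V_k\|_\infty$ exceeds the tolerance, so our lower bounds on the error also bound the stopping time.

## 3. BF Learning with Fixed Weights

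### 3.1. Upper Bounds

Define the concentrability coefficient
$$\kappa:=\max_\pi\max_{s}\frac{\big[\nu^\top(I-\gamma P_\pi)^{-1}\big]_s}{\nu(s)}.$$
It is at least $1/(1-\gamma)$, and for uniform weights it is at most $N/(1-\gamma)$.

**Theorem 1 (Convergence rate).**

*(a) BOBF and SBOBF satisfy $\|V^*-V_{k+1}\|_{1,\nu}\le(1-1/\kappa)\,\|V^*-V_k\|_{1,\nu}$.*

*(b) BOBF satisfies $V_{N-1}=V^*$.*

Part (a) combines the one-step improvement of Fathi and Lee (2026) with a standard change of measure (cf. Munos 2007). Part (b) is a dimension count.

The next proposition records three cases in which value iteration is matched. Case (i) is the Krylov argument of Petrik (2007) and Parr et al. (2008). Cases (ii) and (iii) follow the argument of Shlakhter et al. (2010).

**Proposition 1 (Comparison with value iteration).** *The inequality $\|V^*-V_k\|_{1,\nu}\le\|V^*-\mathcal T^kV_0\|_{1,\nu}$ holds for all $k$ for*

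*(i) BOBF, if every state has one action;*

*(ii) SBOBF(1);*

*(iii) either method, if the constraints $V\ge\mathcal TV_k$ are added to $\text{ALP}(\Phi_{k+1})$.*

A slow example therefore needs at least two actions and two BFs. We now show that two of each suffice.

### 3.2. A Deterministic Instance

**Definition 1 (Gated loop).** Fix $q\in(\gamma,1)$ and integers $m\ge1$ and $K\ge2$. Let $\epsilon_0=1$, $\epsilon_1=\gamma$, and $0<\epsilon_{k+1}\le q\epsilon_k$ for $1\le k<K$. Put
$$b:=\frac{\gamma(1-q)}q,\qquad\theta_1:=b,\qquad\theta_l:=(b+\gamma)(1-\epsilon_l)\quad(2\le l\le K).$$
The MDP has the following $K+m+2$ states.

- The *sink* $o$ is absorbing and has cost $0$.
- The *hub* $x$ is absorbing and has cost $1-\gamma$.
- Each *feeder* $y_1,\dots,y_m$ moves to $x$ at cost $0$.
- Each *gate* $z_l$, $1\le l\le K$, either moves to $x$ at cost $b$ or moves to $o$ at cost $\theta_l$.

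The optimal values at these states are $0$, $1$, $\gamma$, and $\theta_l$, respectively. Since $b+\gamma=\gamma/q<1$, the MDP is normalized.

**Lemma 2 (BOBF on the gated loop).** *Suppose that*
$$(q-\gamma)\,\nu(x)<\gamma(1-q)\Big(\sum_i\nu(y_i)-\nu(z_1)\Big).\tag{1}$$
*Then the BOBF iterates $V_0,\dots,V_K$ are unique, and*
$$\|V^*-V_k\|_\infty=V^*(x)-V_k(x)=\epsilon_k\qquad(0\le k\le K).$$

To see the mechanism, consider the gates whose exit to $o$ has not yet affected a backup. On the current span, they all equal one fixed average of the hub and feeder values. The cheapest of them caps that average. Under (1), the program spends this allowance on the feeders and lowers the hub until the feeder constraints bind. It thereby gives back progress that the last backup made at the hub, and the next backup passes only one more gate.

### 3.3. Lower Bounds

**Theorem 2 (Any convergence curve is possible).** *Let $1=\epsilon_0>\epsilon_1=\gamma>\epsilon_2>\dots>\epsilon_K>0$ with $K\ge2$. There are a normalized deterministic MDP, with $K+3$ states and at most two actions per state, and a weight vector such that BOBF has $\|V^*-V_k\|_\infty=\epsilon_k$ for all $k\le K$.*

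Thus the error can stay arbitrarily close to $\gamma$ through iteration $N-3$, although it vanishes at iteration $N-1$. A long plateau also occurs with the uniform weights used in the experiments of Fathi and Lee (2026).

**Theorem 3 (Linear iteration count).** *For every $N\ge14/\gamma$, there is a normalized deterministic MDP, with $N$ states and at most two actions per state, on which BOBF with uniform weights has*
$$\|V^*-V_k\|_{1,\nu}\ge\gamma^2/4\qquad\text{for all }k\le\gamma N/4.$$

Together with Theorem 1(b), this shows that the worst-case iteration count is $\Theta(N)$ for every accuracy below $\gamma^2/4$. The count for value iteration is bounded independently of $N$.

**Theorem 4 (Sharpness of the rate).** *Let $\bar\kappa>1/(1-\gamma)$, $\gamma<q<1-1/\bar\kappa$, and $K\ge2$. There are a gated loop and a weight vector with $\kappa\le\bar\kappa$ such that BOBF, and SBOBF($n_{\max}$) for every $n_{\max}\ge2$, satisfy*
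$$\|V^*-V_k\|_{1,\nu}\ge\frac\gamma2\,q^k\,\|V^*-V_0\|_{1,\nu}\qquad\text{for all }k\le K.$$

The factor $1-1/\kappa$ in Theorem 1 therefore cannot be improved, even at the price of a constant prefactor. By Proposition 1(ii), keeping two BFs can be arbitrarily worse than keeping one.

## 4. BF Learning with Adaptive Weights

The slow run in Section 3 depends on a light hub. We now let iteration $k$ use its own weight vector $\nu_k$, chosen in any way, even with full knowledge of the MDP. A *basic* solution is a vertex of the feasible region, as returned by the simplex method.

**Theorem 5 (No choice of weights restores a geometric rate).** *For each $\gamma\in(0,1)$ there is a constant $\xi=\xi(\gamma)$ with the following property. For every $K\ge1$, there is a normalized MDP with $O(K^2)$ states and $O(K^2)$ actions per state on which BOBF satisfies*
$$\|V^*-V_k\|_\infty\ge(k+1)^{-\xi}\qquad(0\le k\le K)$$
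*for every sequence of weight vectors and every choice of basic optimal solutions.*

Taking $K\ge\epsilon^{-1/\xi}$ shows that accuracy $\epsilon$ can require $\epsilon^{-1/\xi}-1$ iterations.

The construction uses a root that can move to any of $m$ leaves. Gates bound the error at the root, and the average error at the leaves, from below. The undominated solutions then form a simplex, each vertex of which places all excess error on a single leaf. The weights can only select that leaf. The backup at the root sees the worst leaf, so the error shrinks by a factor of only $1-O(1/m)$. The gates used up in this process become the leaves of the next root, and there are twice as many of them.

### 4.1. Formulation in Terms of Errors

We specify the MDP by its transitions and by *gaps* $\Delta(s,a)\ge0$, with at least one zero gap at each state. Define
$$(\mathcal He)(s):=\max_a\Big\{\gamma\sum_{s'}p(s'|s,a)e(s')-\Delta(s,a)\Big\}.$$
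Given a vector $e_0\ge\mathcal He_0$, we assign the non-negative costs
$$c(s,a):=e_0(s)-\gamma\sum_{s'}p(s'|s,a)e_0(s')+\Delta(s,a).\tag{2}$$
Then $\mathcal T(e_0-e)=e_0-\mathcal He$ for all $e$. Since $\mathcal H0=0$, we have $V^*=e_0$. Hence $V^*-e$ is feasible exactly when $e\ge\mathcal He$, and in that case $e\ge0$.

### 4.2. The Construction

Put $\lambda:=\gamma/2$, $m_j:=2^j$, and $q_0:=\gamma$. For $j\ge1$, let $q_j$ be the solution of
$$m_j\lambda^2(1/q-1)=q-\lambda^2.\tag{3}$$
The left side decreases in $q>0$ and the right side increases. Comparing them at $q=\lambda$ and $q=1$ gives
$$\lambda<q_1<q_2<\dots<1,\qquad 1-q_j\le1/(\lambda^2m_j).$$
Let $\tau_j:=(q_j-\lambda)/(1-\lambda)\in(0,1)$ and $\eta:=\lambda^3(q_1-\lambda)$.

Fix $J\ge1$. For $1\le j\le J$ and $1\le i\le m_j+1$, define decreasing *levels* $g_{j,i}$ by
$$g_{1,1}:=\tau_0,\qquad g_{j,i+1}:=\tau_{j-1}\,g_{j,i},\qquad\underline g_j:=g_{j,m_j+1},\qquad g_{j+1,1}:=\eta\,\underline g_j.$$
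Define *offsets* by
$$\delta_{j,m_j+1}:=(1-\lambda)\underline g_j,\qquad\delta_{j,i}:=(1-\lambda)g_{j,i}+\lambda\delta_{j,m_j+1}\quad(i\le m_j).$$
These numbers satisfy
$$0<\delta_{j,i}\le g_{j,1},\qquad\sum_{l>j}g_{l,1}\le\frac{\eta\,\underline g_j}{1-\eta}\le\lambda(q_1-\lambda)\,\underline g_j.\tag{4}$$

**Definition 2 (Cascade).** The states are an absorbing sink $o$ and *generations* $0,\dots,J$. Each generation is partitioned into *cells*, and each cell $B$ has a *scale* $\alpha_B\in(0,1]$. Generation $0$ is a single absorbing state $\rho_0$, which forms a cell of scale $1$. The actions at $o$ and $\rho_0$ have gap $0$.

For each cell $B$ of generation $j-1$, generation $j$ contains states $(B,i)$ with $1\le i\le m_j+1$. They form two cells:
$$B':=\{(B,i):i\le m_j\}\ \text{ of scale }\alpha_B\lambda/q_j,\qquad B'':=\{(B,m_j+1)\}\ \text{ of scale }\alpha_B.$$
The *root* of generation $j$ is $\rho_j:=(\{\rho_{j-1}\},m_j+1)$, so the cell $\{\rho_j\}$ has scale $1$. Its *leaves* are $x_{j,i}:=(\{\rho_{j-1}\},i)$ for $i\le m_j$.

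The state $(B,i)$ of generation $j$ has two kinds of actions.

- *Exit actions*, with gap $0$. There is one for each target $t$. It moves to $t$ with probability $\alpha_B/2$ and to $o$ otherwise. If $i\le m_j$, the only target is $\rho_j$. If $i=m_j+1$, the targets are $\rho_{j-1},x_{j,1},\dots,x_{j,m_j}$.
- *Copy actions*. There is one for each choice of actions $(a_s)_{s\in B}$. Its transition law is $|B|^{-1}\sum_{s\in B}p(\cdot|s,a_s)$, and its gap is $\alpha_B\delta_{j,i}+|B|^{-1}\sum_{s\in B}\Delta(s,a_s)$.

For a vector $e$, define the scaled entries, the scaled cell averages, and the *deviations* by
$$\hat e(B,i):=\frac{e(B,i)}{\alpha_B},\qquad\langle e\rangle_B:=\frac{\sum_{s\in B}e(s)}{\alpha_B|B|},\qquad d_{B,i}(e):=\hat e(B,i)-\langle e\rangle_B+\delta_{j,i}.$$
For the two cells arising from $B$, this gives
$$\langle e\rangle_{B'}=\frac{q_j}{\lambda m_j}\sum_{i\le m_j}\hat e(B,i),\qquad\langle e\rangle_{B''}=\hat e(B,m_j+1).\tag{5}$$
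If $e(o)=0$ and $u=\mathcal He$, then
$$\hat u(B,i)=\max\Big\{\langle u\rangle_B-\delta_{j,i},\ \ \lambda\max_te(t)\Big\},\tag{6}$$
where $t$ ranges over the targets of $(B,i)$. We call the two terms in (6) the *copy value* and the *exit value*.

### 4.3. A Single Expansion Step

Number the pairs $(j,i)$ as $1,2,\dots$ in lexicographic order. Let $\mathcal E_k$ be the set of vectors $e$ that satisfy the following, with $B$ ranging over the cells of generation $j-1$:

- if the number of $(j,i)$ is less than $k$, then $d_{B,i}(e)$ does not depend on $B$;
- if the number of $(j,i)$ is at least $k$, then $d_{B,i}(e)=0$ for all $B$.

An element of $\mathcal E_k$ is determined, generation by generation, by $e(o)$, $e(\rho_0)$, and $k-1$ common deviations, all of which are arbitrary. Thus $\mathcal E_k$ is an affine space of dimension $k+1$, and $\mathcal E_k\subset\mathcal E_{k+1}$. We will show that $V^*-\operatorname{span}\Phi_k=\mathcal E_k$, and that the errors of BOBF have the following form.

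**Definition 3 (Concentrated error).** Let $1\le j\le J$, $g\ge\underline g_j$, and $1\le h\le m_{j-1}$. Put $g':=g-\delta_{j,m_j+1}$. The vector $e=e[j,g,h]$ is defined as follows.

1. It vanishes at $o$ and on the generations before $j-1$.
2. If $j=1$, then $e(\rho_0)=g$. If $j\ge2$, then on generation $j-1$,
$$\hat e(B,m_{j-1}+1)=g,\qquad\hat e(B,h)=q_{j-1}g/\lambda,\qquad\hat e(B,l)=\lambda g\ \text{ for all other }l.$$
3. On generation $j$, $\hat e(C,m_j+1)=g'$, and $\hat e(C,l)=\max\{g-\delta_{j,l},\,\lambda g'\}$ for $l\le m_j$.
4. All deviations in later generations are zero.

**Lemma 3 (Backup of a concentrated error).** *Let $e=e[j,g,h]$. Then $\mathcal He\le e$. The deviations of $e$ and of $\mathcal He$ do not depend on the cell, and they vanish after generation $j$. In generation $j$,*
$$d_{C,l}(e)=(1-\lambda)(g_{j,l}-g)^+,\qquad d_{C,l}(\mathcal He)=(1-\lambda)(g_{j,l}-\tau_{j-1}g)^+.\tag{7}$$
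*In particular, if $(j,i)$ has number $k$ and $g=g_{j,i}$, then $e\in\mathcal E_k$ and $\mathcal He\in\mathcal E_{k+1}\setminus\mathcal E_k$.*

**Lemma 4 (Domination).** *Let $(j,i)$ have number $k$. Every $f\in\mathcal E_k$ with $f\ge\mathcal Hf$ is bounded below by a convex combination of the vectors $e[j,g_{j,i},h]$, $1\le h\le m_{j-1}$.*

Neither lemma involves the weights. Lemma 4 confines the optimal solutions to a simplex, and Lemma 3 shows that all of its vertices lead to the same next span. Theorem 5 follows by induction.

### 4.4. Discussions

For a generic fixed weight vector, no assumption on the solver is needed.

**Corollary 1 (Generic weights and self-guiding).** *On the MDP of Theorem 5, let $\nu$ be fixed and lie outside a certain finite union of hyperplanes. Then the iterates $V_0,\dots,V_K$ are unique and increase component-wise. The lower bound therefore holds for any solver. It also holds after adding the self-guiding constraints $V\ge V_{k-1}$ of Pakiman et al. (2025).*

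For adaptive weights, some such assumption is necessary. The feasible region of $\text{ALP}(\Phi_{k+1})$ has a maximal element above $\mathcal TV_k$, and every maximal element of a polyhedron maximizes some linear objective with positive coefficients (Isermann 1974). A user who controls both the weights and the choice among non-basic optima can thus enforce $V_{k+1}\ge\mathcal TV_k$.

It is simpler to impose that inequality directly, as in Proposition 1(iii). This adds $N$ constraints, leaves the proof of Theorem 1 unchanged, and gives $\|V^*-V_k\|_\infty\le\gamma^k$ on every normalized MDP.

Our lower bounds also apply to the hybrid methods of Fathi and Lee (2026), which have the same iterates as BOBF and SBOBF when the curated sample contains all state–action pairs. The instances are tuned exactly, and they do not conflict with the fast convergence observed in that paper's applications.

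## 5. Conclusion

Gaining as much as a Bellman backup at every step does not make BF learning as fast as value iteration. With fixed weights, the exact worst-case contraction factor is $1-1/\kappa$, and uniform weights can force $\Theta(N)$ iterations. With adaptive weights and basic solutions, the iteration count can still be polynomial in $1/\epsilon$. In both cases the program gives back progress at states on which the next backup depends. Requiring each solution to dominate the last backup removes this defect.

Two questions remain open. The MDP in Theorem 5 has many actions, and we do not know for which discount factors a bounded number would suffice. We also have no matching upper bound for the best adaptive weights, so a plateau of constant height may be possible in that regime as well.

## Appendix A

**Proof of Theorem 1.** Let $r:=\mathcal TV_k-V_k\ge0$, and let $\pi$ be greedy for $V_k$. The cost of $\pi$ is $V_k+(I-\gamma P_\pi)^{-1}r$, and it is at least $V^*$. Hence $\nu^\top(V^*-V_k)\le\kappa\,\nu^\top r$. The vector $\mathcal TV_k$ is feasible and is a column of $\Phi_{k+1}$, so $\nu^\top V_{k+1}\ge\nu^\top V_k+\nu^\top r$. These two inequalities give (a).

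If $\mathcal TV_k\in\operatorname{span}\Phi_k$, then the optimality of $V_k$ forces $\nu^\top r=0$. In that case $V_k=V^*$, and all later iterates equal $V^*$. Otherwise the dimension of the span grows by one. It starts at $1$ and cannot exceed $N$, which gives (b). $\square$

**Proof of Proposition 1.** In case (i), write $\mathcal TV=c+\gamma PV$. By induction,
$$\operatorname{span}\Phi_k\subseteq\operatorname{span}\{\mathbf 1,c,Pc,\dots,P^{k-1}c\}.$$
Unless $V^*$ has already been reached, the left side has dimension $k+1$, so the two spaces coincide. The feasible vector $\mathcal T^kV_0$ then lies in $\operatorname{span}\Phi_k$, and the claim follows from the optimality of $V_k$.

In case (ii), $V_{k+1}$ is a multiple of $\mathcal TV_k$, which is non-negative by induction. The multiplier $1$ is feasible, so $V_{k+1}\ge\mathcal TV_k$. In case (iii), this inequality is imposed, and the program remains feasible because $\mathcal TV_k$ satisfies it. In both cases, monotonicity gives $\mathcal T^kV_0\le V_k\le V^*$. $\square$

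**Proof of Lemma 2.** Put $\beta:=b/(1-\gamma)\in(0,1)$ and $\nu_y:=\sum_i\nu(y_i)$. Condition (1) is equivalent to
$$(1-\beta)\nu(x)+\beta\nu(z_1)<\beta\nu_y.\tag{8}$$
Every BF is constant on the feeders. For such a vector $V$, write $V(y)$ for the common value, and set
$$M(V):=\beta V(x)+(1-\beta)V(y),\qquad\sigma(V):=\gamma V(x)-V(y).$$

*Step 1 (the backups).* Any $V$ with $V(o)=0$ and $V(x)=1-\epsilon_k$ has the same backup $W_k$, given by
$$W_k(o)=0,\qquad W_k(x)=1-\gamma\epsilon_k,\qquad W_k(y)=\gamma(1-\epsilon_k),\qquad W_k(z_l)=\min\{\theta_l,t_k\}.$$
Here $t_k:=M(W_k)=b+\gamma(1-\epsilon_k)=(b+\gamma)(1-q\epsilon_k)$. With the convention $\theta_{K+1}=\infty$, we have $t_0=\theta_1$ and $\theta_k<t_k\le\theta_{k+1}$ for $1\le k\le K$.

*Step 2 (the spans).* For $1\le k\le K$, let $\mathcal U_k$ be the space of vectors that are constant on the feeders and satisfy
$$V(z_1)=V(o)+\beta\big(V(x)-V(y)\big),\qquad V(z_l)=M(V)\quad(l\ge k).$$
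On $\mathcal U_1$, these equations force $V(y)=V(o)$, and $V(o)$ and $M$ serve as coordinates. For $k\ge2$, coordinates on $\mathcal U_k$ are $V(o)$, $M$, $\sigma$, and $V(z_2),\dots,V(z_{k-1})$. Thus $\dim\mathcal U_k=k+1$.

The vectors $\mathbf 1$ and $W_0$ are independent elements of $\mathcal U_1$. By Step 1, $W_k\in\mathcal U_{k+1}\setminus\mathcal U_k$ for $1\le k<K$. Hence
$$\mathcal U_k=\operatorname{span}\{\mathbf 1,W_0,\dots,W_{k-1}\}.$$
We have $V_0=0$, whose backup is $W_0$. By induction, it remains to solve the program over each $\mathcal U_k$ and to check that its solution has backup $W_k$. Note that feasibility implies $V(o)\le0$, $\sigma\ge0$, and $V(z_l)\le\theta_l$.

*Step 3 (the first program).* On $\mathcal U_1$, we have $V(x)=\big(M-(1-\beta)V(o)\big)/\beta$. By (8), both coordinates have positive objective coefficients. Feasibility gives $V(o)\le0$ and $M\le b$. The feasible vector $W_0$ attains both bounds, so $V_1=W_0$. Its error is $\gamma=\epsilon_1$ at $x$ and at most $\gamma$ elsewhere, and its backup is $W_1$.

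*Step 4 (the later programs).* On $\mathcal U_k$ with $k\ge2$,
$$V(x)=\frac{M+(1-\beta)\sigma}{b+\gamma},\qquad V(y)=\frac{\gamma M-\beta\sigma}{b+\gamma},\qquad V(z_1)=V(o)+\frac{bM+\beta\sigma}{b+\gamma}.$$
By (8), the objective coefficient of $\sigma$ is negative. All other coordinates have positive coefficients. Feasibility gives $V(o)\le0$, $\sigma\ge0$, $M=V(z_k)\le\theta_k$, and $V(z_l)\le\theta_l$ for $2\le l<k$. The vector that attains all of these bounds has $V(o)=0$ and
$$\big(V(x),V(y),V(z_1)\big)=(1-\epsilon_k)(1,\gamma,b),\qquad V(z_l)=\min\{\theta_l,\theta_k\}\quad(l\ge2).$$
It lies below its backup $W_k$, so it is feasible and is the unique optimum. Its error is $\epsilon_k$ at $x$ and at most $(b+\gamma)\epsilon_k$ elsewhere. $\square$

**Proof of Theorem 2.** Take $m=1$, and choose $q\in(\gamma,1)$ with $\epsilon_{k+1}\le q\epsilon_k$ for $1\le k<K$. Condition (1) holds when $\nu(x)$ and $\nu(z_1)$ are small relative to $\nu(y_1)$. Lemma 2 gives the result. $\square$

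**Proof of Theorem 3.** Take
$$m=\lceil N/2\rceil+1,\qquad K=\lfloor N/2\rfloor-3,\qquad q=1-\frac{1-\gamma}{\gamma(m-1)},\qquad\epsilon_k=\gamma q^{k-1}\quad(k\ge1).$$
Since $N\ge14/\gamma$, we have $q>\gamma$ and $K\ge N/4$. For uniform weights, (1) reduces to $q-\gamma<1-\gamma$, so Lemma 2 applies.

Moreover, $1-q\le2/(\gamma N)$. Bernoulli's inequality therefore gives $\epsilon_k\ge\gamma/2$ for $k\le\gamma N/4$. By feasibility, each feeder has error at least $\gamma\epsilon_k$. The feeders carry at least half of the weight, which proves the bound. $\square$

**Proof of Theorem 4.**

*Step 1 (the weights).* Take $m=1$ and $\epsilon_k=\gamma q^{k-1}$ for $k\ge1$. Then $t_k=\theta_{k+1}$ for $0\le k<K$. Fix the ratios among $\nu(o)$, $\nu(x)$, and $\nu(y)$ so that
$$\frac1{1-q}<\kappa_0:=\frac{\nu(x)+\gamma\nu(y)}{(1-\gamma)\nu(x)}<\bar\kappa.$$
Spread a total weight $\omega$ equally over the gates. The first inequality is (1) with $\nu(z_1)=0$, so (1) holds for small $\omega$. As $\omega\to0$, the ratio defining $\kappa$ tends to $\kappa_0$ at $x$ and to $1/(1-\gamma)$ at $o$, and it equals $1$ elsewhere. Hence $\kappa\le\bar\kappa$ for small $\omega$.

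*Step 2 (limited memory).* We show by induction that, for small $\omega$, each method has $V_k(o)=0$ and $V_k(x)=1-\epsilon_k$. For $k\le1$, the methods agree with BOBF. For $k\ge2$, the current span lies in $\mathcal U_k$ and contains
$$U:=(1-\epsilon_k)\,\frac{\epsilon_{k-2}W_{k-1}-\epsilon_{k-1}W_{k-2}}{\epsilon_{k-2}-\epsilon_{k-1}}.$$
This vector has $U(o)=0$, $U(x)=1-\epsilon_k$, and $U(y)=\gamma(1-\epsilon_k)$. At $z_l$, it equals $(1-\epsilon_k)\theta_l$ if $l<k$ and $\theta_k$ if $l\ge k$. Thus $U\le W_k=\mathcal TU$, so $U$ is feasible.

For $\omega=0$, Step 4 of the proof of Lemma 2 now shows that every optimal solution has $V(o)=0$, $\sigma=0$, and $M=\theta_k$. The feasible region has finitely many vertices, and a vertex that is suboptimal at $\omega=0$ remains suboptimal for small $\omega$. For $\omega>0$, the optimal face is bounded because $V\le V^*$, so it is the convex hull of optimal vertices. The three equalities therefore persist for small $\omega$, and they give $V_k(x)=1-\epsilon_k$. Only finitely many spans occur over all $k\le K$ and all $n_{\max}$, so one value of $\omega$ serves for all of them.

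*Step 3 (the errors).* Let $F:=\nu(x)+\gamma\nu(y)$. By Step 2 and feasibility, $\|V^*-V_k\|_{1,\nu}\ge F\epsilon_k\ge F\gamma q^k$. For small $\omega$, we also have $\|V^*-V_0\|_{1,\nu}\le F+\omega\le2F$. $\square$

**Proof of Lemma 3.** Write $u:=\mathcal He$, $q:=q_{j-1}$, and $\tau:=\tau_{j-1}$. Since $g\ge\underline g_j$, we have $g'\ge\lambda g\ge\lambda\underline g_j$.

*Step 1 (generations up to $j-1$).* By (6) and induction on the generation, $u$ vanishes at $o$ and before generation $j-1$. We claim that every cell $C$ of generation $j-1$ satisfies
$$\langle e\rangle_C=g,\qquad\langle u\rangle_C=qg.\tag{9}$$
For $j=1$, this holds because $q_0=\gamma$.

Let $j\ge2$. By (3), the mean of $\hat e(B,l)$ over $l\le m_{j-1}$ is
$$\lambda g+\frac{(q/\lambda-\lambda)g}{m_{j-1}}=\frac{\lambda g}q.$$
The copy values in generation $j-1$ are negative. The exit values therefore give $\hat u(B,l)=\lambda g$ for $l\le m_{j-1}$, and $\hat u(B,m_{j-1}+1)=\lambda e(x_{j-1,h})=qg$. Now (5) yields (9).

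These formulas also show that $u\le e$ through generation $j-1$, and that the deviations there do not depend on the cell.

*Step 2 (generation $j$).* The exit value at $(C,l)$ is $\lambda g'$ if $l\le m_j$. It is $\lambda g$ if $l=m_j+1$, because $e(\rho_{j-1})=g$ and the leaves of generation $j$ have errors at most $g$. Denote this exit value by $v_l$. In both cases, the definitions give
$$g-\delta_{j,l}-v_l=(1-\lambda)(g-g_{j,l}),\qquad qg-\delta_{j,l}-v_l=(1-\lambda)(\tau g-g_{j,l}).$$
By Definition 3, (6), and (9),
$$\hat e(C,l)=\max\{g-\delta_{j,l},\,v_l\},\qquad\hat u(C,l)=\max\{qg-\delta_{j,l},\,v_l\}.$$
This proves (7), and it shows that $u\le e$ on generation $j$.

*Step 3 (later generations).* The deviations of $e$ vanish after generation $j$, so every later root and leaf has error at most $e(\rho_j)=g'$. All later exit values are therefore at most $\lambda g'$. We claim that every cell $D$ of a generation $n\ge j$ satisfies
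$$\langle u\rangle_D\ge\lambda g'+\sum_{l>n}g_{l,1}.\tag{10}$$
For $n=j$, Step 2 and (5) give
$$\langle u\rangle_{C''}\ge\lambda g=\lambda g'+\lambda(1-\lambda)\underline g_j,\qquad\langle u\rangle_{C'}\ge q_jg'\ge\lambda g'+\lambda(q_1-\lambda)\underline g_j.$$
Hence (10) follows from (4).

Suppose that (10) holds for some $n<J$. By (4), every copy value in generation $n+1$ is at least $\lambda g'+\sum_{l>n+1}g_{l,1}$. It thus attains the maximum in (6), so the deviations of $u$ vanish in that generation. Since $q_{n+1}>\lambda$, equation (5) gives (10) for $n+1$.

Finally, where the deviations vanish, each entry is an increasing function of the preceding generation. The inequality $u\le e$ therefore passes from generation $j$ to all later ones. The last assertion of the lemma follows from (7), because $\tau g_{j,i}<g_{j,i}$ and $g_{j,l}\le\tau g_{j,i}$ for $l>i$. $\square$

**Proof of Lemma 4.** Write $g:=g_{j,i}$ and $g':=g-\delta_{j,m_j+1}$. We have $f\ge0$. The exit constraints then give $\hat f(B,l)\ge\lambda f(t)$ for every state $(B,l)$ and each of its targets $t$.

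*Step 1 (cell averages).* Let $C$ be a cell of generation $j-1$. Since $f\in\mathcal E_k$,
$$\hat f(C,l)=\langle f\rangle_C-\delta_{j,l}\qquad(l\ge i).\tag{11}$$
In particular, $f(\rho_j)=f(\rho_{j-1})-\delta_{j,m_j+1}$. Apply the exit constraint at $(C,i)$, with target $\rho_j$ if $i\le m_j$ and target $\rho_{j-1}$ otherwise. In both cases it reads
$$\langle f\rangle_C\ge(1-\lambda)g+\lambda f(\rho_{j-1}).$$
Taking $C=\{\rho_{j-1}\}$ gives $f(\rho_{j-1})\ge g$. Hence $\langle f\rangle_C\ge g$ for every $C$.

*Step 2 (generations from $j$ on).* By (11), $\hat f(C,l)\ge g-\delta_{j,l}$ for $l\ge i$, and in particular $f(\rho_j)\ge g'$. The exit constraints give $\hat f(C,l)\ge\lambda g'$ for all $l\le m_j$. For $l<i$, we also have $\lambda g'\ge g-\delta_{j,l}$. Thus $f\ge e[j,g,h]$ on generation $j$.

Both vectors have zero deviations afterwards, so the inequality passes to all later generations. On these generations, $e[j,g,h]$ does not depend on $h$.

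*Step 3 (generation $j-1$).* The vectors $e[j,g,h]$ vanish at $o$ and before generation $j-1$, so only generation $j-1$ remains. For $j=1$, it is covered by $f(\rho_0)\ge g$.

For $j\ge2$, choose the cell $B_*$ of generation $j-2$ that minimizes $\langle f\rangle_B$. The deviations in generation $j-1$ do not depend on the cell, so $\hat f(B,l)\ge\hat f(B_*,l)$ for all $B$ and $l$. By Step 1 applied to $B_*'$ and $B_*''$, and by the exit constraints,
$$\hat f(B_*,m_{j-1}+1)\ge g,\qquad\frac1{m_{j-1}}\sum_{l\le m_{j-1}}\hat f(B_*,l)\ge\frac{\lambda g}{q_{j-1}},\qquad\hat f(B_*,l)\ge\lambda g.$$
The vector $(\hat f(B_*,l))_{l\le m_{j-1}}$ therefore lies above a point of the simplex of vectors with entries at least $\lambda g$ and mean $\lambda g/q_{j-1}$. By (3), the vertices of this simplex are the patterns in part 2 of Definition 3. The barycentric coordinates of that point give the required convex combination. $\square$

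**Proof of Theorem 5.** Let $J\ge1$ be the least integer with $2^J\ge K$. The cascade then has at least $K$ pairs $(j,i)$.

*Step 1 (initialization).* Let $e_0:=e[1,1,1]$. By Lemma 3 and $g_{1,1}=\tau_0$, we have $e_0\ge\mathcal He_0$, and all deviations of $e_0$ and $\mathcal He_0$ vanish. Assign the costs (2), so that $V^*=e_0$. Each entry of $e_0$ after generation $0$ is at most an average of earlier entries, so the MDP is normalized. The sink has cost $0$. Hence $V_0=0$, and the initial error is $e_0(\rho_0)=1$.

Adding a constant to a vector does not change its deviations. Thus $\mathcal E_1$ contains the line $e_0+\mathbb R\mathbf 1$. It also contains $\mathcal He_0$, which lies off this line because it agrees with $e_0$ at $o$ but not at $\rho_0$. Since $\dim\mathcal E_1=2$, we obtain $V^*-\operatorname{span}\Phi_1=\mathcal E_1$.

*Step 2 (induction).* Suppose that $V^*-\operatorname{span}\Phi_k=\mathcal E_k$, and let $(j,i)$ have number $k$. The $k+1$ columns of $\Phi_k$ are then independent. The error $e_k:=V^*-V_k$ minimizes $\nu_k^\top f$ over the polyhedron
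$$\{f\in\mathcal E_k:\ f\ge\mathcal Hf\},$$
and it is a vertex of this polyhedron.

By Lemma 3, the polyhedron contains every $e[j,g_{j,i},h]$. By Lemma 4, $e_k$ lies above a convex combination of these vectors. Since $\nu_k$ is positive and $e_k$ is optimal, $e_k$ equals that combination. Since it is a vertex, $e_k=e[j,g_{j,i},h]$ for some $h$. Lemma 3 now gives $\mathcal He_k\in\mathcal E_{k+1}\setminus\mathcal E_k$. Comparing dimensions yields $V^*-\operatorname{span}\Phi_{k+1}=\mathcal E_{k+1}$.

*Step 3 (decay of the levels).* By Step 2,
$$\|e_k\|_\infty\ge e_k(\rho_{j-1})=g_{j,i}\ge\underline g_j=\tau_0\,\eta^{j-1}\prod_{l=1}^j\tau_{l-1}^{m_l}.$$
For $l\ge2$, we have $1-\tau_{l-1}\le2/(\lambda^2m_{l-1})=4/(\lambda^2m_l)$. The positive numbers $\tau_{l-1}^{m_l}$ thus have limit inferior at least $\exp(-4/\lambda^2)$, so their infimum is positive. Consequently, $\underline g_j\ge2^{-\xi j}$ for some $\xi>0$ that depends only on $\gamma$. The number of the pair $(j,i)$ satisfies
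$$k\ge1+\sum_{1\le l<j}(2^l+1)\ge2^j-1.$$
Hence $\|e_k\|_\infty\ge(k+1)^{-\xi}$.

*Step 4 (size).* Generation $j$ has $2^j$ cells and $2^{j-1}(2^j+1)$ states. The MDP therefore has $O(4^J)=O(K^2)$ states, each with $O(K)$ exit actions.

Lemma 4 uses only the exit constraints and $f\ge0$. The copy actions enter Steps 1 and 2 only through the values of $\mathcal H$ at $e_0$ and at the $O(K^2)$ vectors $e[j,g_{j,i},h]$. At each state, retain one maximizing copy action for each of these vectors and delete the other copy actions. Those values of $\mathcal H$ are unchanged, and so is $V^*$. The proof therefore applies to the reduced MDP, which has $O(K^2)$ actions per state. $\square$

**Proof of Corollary 1.** For $h\ne h'$, the difference $e[j,g,h]-e[j,g,h']$ is $g$ times a fixed nonzero vector. Exclude the hyperplanes orthogonal to these finitely many vectors. By Lemma 4, each program then has a unique optimal solution, and the optimal index $h$ depends only on $j$. The vector $e[j,g,h]$ is nondecreasing in $g$, so the errors decrease while $j$ is fixed.

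Consider the step from $(j,m_j+1)$ to $(j+1,1)$. Generation $j-1$ drops to zero. The scaled errors in generation $j$ are at least $\lambda^2\underline g_j$ before the step, and at most $\eta\,\underline g_j/\lambda\le\lambda^2\underline g_j$ after it. The later deviations vanish in both vectors, so the later errors decrease as well.

The iterates therefore increase. Each unique optimum already satisfies the self-guiding constraints, so adding them changes nothing. $\square$
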